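# Optimal Single-Site Conditions for Bayesian Classification of Planar Images with Baddeley's Delta Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Baddeley's delta loss, a pixel of the optimal Bayesian estimator of a binary image can be fixed in advance if one of its colors is preferable whatever the colors of the other pixels. Frigessi and Rue gave sufficient conditions for this property and left open how to characterize it without enumerating all local configurations. We characterize it for sites in the plane with any norm, for every cutoff and every exponent of the loss. For a neighborhood of $m$ sites the test takes $O(m^4)$ operations, after a polynomial preprocessing that does not involve the data. For the usual quadratic loss with the shortest path metric and an integer cutoff, we also find the best constant thresholds for the posterior moments at interior sites, in every dimension. For finite subsets of $Z^3$ the exact test is coNP-hard.

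**Keywords:** Bayesian inference; Distance between binary images; Partial optimality; Chord separation; Dynamic programming.

## 1 Introduction

A loss function that reflects the geometry of an image makes the decisions at different pixels depend on each other. This happens with the delta metric of Baddeley (1992), which compares binary images through their distance transforms. Frigessi and Rue (1995) introduced it as a loss for classification, and Rue and Syversveen (1998) used it for object recognition. The optimal Bayesian estimator (OBE) then solves a large combinatorial problem, and it pays to fix as many pixels as possible before starting a numerical search.

Frigessi and Rue fix a pixel when giving it a certain color cannot increase the risk, whatever the rest of the image is. Their Theorem 1 ensures this, for the quadratic loss, by asking that no single term of the risk increases. They point out that it would be enough to control the sum of the terms, and report that they found no general combinatorial argument for doing so. Their Theorem 2 treats the cutoff $c=2$ by enumeration. On the square lattice the number of configurations to enumerate is $2^{\Theta(c^2)}$.

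We supply the missing argument in the plane. Theorem 1 below gives the exact largest and smallest effect of changing one pixel, for any norm, cutoff and exponent, and with any set of pixels already fixed. On the square lattice it takes $O(c^8)$ operations per pixel after preprocessing. No valid condition obtained by comparing images that differ at one pixel can decide more. Theorem 2 gives a consequence of the same comparison in closed form. For the quadratic loss with the shortest path metric and integer $c$, an interior pixel of a planar lattice is white if the nearby moments are at least $3c/4$, whereas the constant supplied by the termwise conditions is $c-1/2$. Theorem 3 shows that Theorem 1 has no analogue for finite subsets of $Z^3$, unless P = NP.

Fixing a variable by the sign of a discrete derivative is a classical device, known also as dead-end elimination (Goldstein 1994). Shekhovtsov (2014) develops general sufficient criteria of this kind through linear programming. The difficulty here is that the derivative is itself a polynomial of high degree with coefficients of both signs. Its monomials need not form an acyclic hypergraph, as the algorithm of Del Pia and Di Gregorio (2023) requires. We use instead that they come from balls with a common point. Such set systems were described by Ackerman, Keszegh, and Pálvölgyi (2020), and we rely on a structure theorem of Galashin (2018). To our knowledge, the resulting algorithm for signed weights is new.

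Section 2 sets up the problem. In Section 3 we write the effect of changing a pixel as a sum over triangles. Section 4 contains the three theorems, and Section 5 compares the old and the new conditions on two examples.

## 2 The Delta Loss and the Gain of a Site

Let $\Lambda$ be a finite set of sites with a metric $\rho$. We identify a binary image with its set $B\subseteq\Lambda$ of black sites and write $d(j,B)=\min_{k\in B}\rho(j,k)$, with $d(j,\emptyset)=\infty$. On a subset of $Z^\nu$, the shortest path metric means the $\ell_1$ distance. Let $X$ be the true black set, with an arbitrary posterior distribution $\pi$.

Take $1\le p<\infty$ and a nondecreasing function $w:[0,\infty]\to[0,\infty)$ that is constant on $[c,\infty]$, where $0<c\le\infty$. Up to the factor $1/|\Lambda|$, the posterior risk under the loss $(\Delta_w^p)^p$ is

$$L(B)=\sum_{j\in\Lambda}f_j(d(j,B)),\qquad f_j(t)=\mathrm E_\pi\,|w(t)-w(d(j,X))|^p .$$

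An OBE is a minimizer of $L$. We regard the values of the $f_j$ as given. In practice $\pi$ is replaced by the empirical distribution of a Markov chain Monte Carlo sample. The *standard loss* has $p=2$ and $w(t)=\min\{t,c\}$ with $c$ finite. In that case

$$f_j(t)=(\min\{t,c\}-\mu_j)^2+\text{const},\qquad \mu_j=\mathrm E_\pi\min\{d(j,X),c\}.$$

One cannot expect a fast rule that always finds the whole OBE. Take the standard loss with $c=2$ and the shortest path metric on a finite subset of $Z^2$. Let $X=\emptyset$ with probability $3/8$ and $X=\Lambda$ otherwise. Then $\mu_j=3/4$ for all $j$, and

$$L(B)=\text{const}+\tfrac12|B|+\tfrac32\,\#\{j:d(j,B)\ge2\}.$$

The OBEs are the minimum dominating sets of the grid graph on $\Lambda$, and finding one is NP-hard (Clark, Colbourn, and Johnson 1990).

Now fix a site $i$. Put $\rho_j=\rho(i,j)$ and

$$\partial(i)=\{j:\rho_j<c\},\qquad S=\{k\ne i:\rho_k<2c\},\qquad m=|S|.$$

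For $i\notin B$, the *gain* from making $i$ black is

$$G(B)=L(B)-L(B\cup\{i\})=\sum_{j\in\partial(i)}\big[f_j(\max\{d(j,B),\rho_j\})-f_j(\rho_j)\big]. \tag{1}$$

By the triangle inequality it depends only on $B\cap S$. For the standard loss it becomes

$$G(B)=\sum_{j\in\partial(i)}h_j(h_j+2\rho_j-2\mu_j),\qquad h_j=(\min\{d(j,B),c\}-\rho_j)_+ . \tag{2}$$

Let $F^+$ and $F^-$ be disjoint subsets of $\Lambda\setminus\{i\}$, possibly empty, whose sites have already been frozen to black and to white. Call $B$ *admissible* if it contains $F^+$ and avoids $F^-\cup\{i\}$. Let $g_i^-$ and $g_i^+$ be the minimum and the maximum of $G$ over the admissible sets.

Black is strictly better at $i$ in every admissible surrounding if and only if $g_i^->0$. The same holds for white if and only if $g_i^+<0$. In either case every OBE that agrees with the frozen sites has that color at $i$. Under the corresponding weak inequality, any such OBE remains optimal when $i$ is given that color.

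Theorem 1 of Frigessi and Rue concerns the standard loss. With $r_j$ the next possible value of $d(j,\cdot)$ above $\rho_j$, its two conditions are

$$\mu_j\le\tfrac12(\rho_j+\min\{c,r_j\})\quad\text{for all }j\in\partial(i), \tag{3}$$

$$\mu_j\ge\tfrac12(\rho_j+c)\quad\text{for all }j\in\partial(i). \tag{4}$$

Condition (3) makes every term of (2) nonnegative, so that $g_i^-\ge0$. Condition (4) makes every term nonpositive, so that $g_i^+\le0$. We shall compute $g_i^-$ and $g_i^+$ themselves.

## 3 Expanding the Gain over a Triangulation

In this section $\Lambda\subset\mathbb R^2$, the metric is given by a norm, and $m\ge1$. Number the sites of $S$ as $1,\dots,m$ by their polar angle in $[0,2\pi)$ around $i$, breaking ties arbitrarily. Add two dummy elements to obtain $V=\{0,1,\dots,m+1\}$, and picture $V$ as the vertices of a convex polygon. Chords and triangulations refer to this abstract polygon. Dummy elements are ignored when they occur in an argument of $G$.

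Two subsets $C,C'$ of $V$ are *chord separated* if no chord with both ends in $C\setminus C'$ crosses a chord with both ends in $C'\setminus C$. A family is chord separated if every two of its members are.

For $j\in\partial(i)$, let $\rho_j=t_0<t_1<\dots<t_r$ be the distances from $j$ to $S\cup\{i\}$ that are at least $\rho_j$, and let $t_{r+1}=\infty$. For $B\subseteq S$, the $j$th term of (1) equals

$$\sum_{l=0}^r\big[f_j(t_{l+1})-f_j(t_l)\big]\,\mathbf 1_{\{d(j,B)>t_l\}} .$$

Let $\mathcal D$ be the family of all sets $\{k\in S:\rho(j,k)\le t_l\}$ arising in this way. It does not depend on $\pi$, and there are real numbers $\alpha_D$ with

$$G(B)=G(\emptyset)+\sum_{D\in\mathcal D}\alpha_D\,\mathbf 1_{\{B\cap D\ne\emptyset\}} . \tag{5}$$

Each member of $\mathcal D$ is cut out by a closed ball containing $i$. The next lemma is therefore a version of a result of Ackerman, Keszegh, and Pálvölgyi (2020) on pseudo-disks. We give a direct proof, which also covers norms such as $\ell_1$ whose circles can overlap in segments.

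**Lemma 1** *The family $\mathcal D$ is chord separated.*

*Proof:* Let $D,D'$ be closed balls containing $i$, with centers $j,j'$ and radii $t,t'$. By enlarging the radii slightly, without adding sites, we may assume that $i$ is interior to both. Then $D\cup D'$ has a positive continuous radial function about $i$, so it is homeomorphic to a closed disk.

Suppose that $k_1<k_2<k_3<k_4$, with $k_1,k_3\in D\setminus D'$ and $k_2,k_4\in D'\setminus D$. A ray from $i$ meets the two balls in nested segments, so it cannot meet both differences. Hence the four polar angles increase strictly. Move each $k_l$ outwards along its ray to a point $y_l$ on the boundary of $D\cup D'$. These points are in cyclic order, and still $y_1,y_3\in D\setminus D'$ and $y_2,y_4\in D'\setminus D$.

Put $\psi(x)=\|x-j\|-\|x-j'\|$. If $y\in D\setminus D'$ and $x$ lies on the segment from $j$ to $y$, the triangle inequality gives $\psi(x)\le\psi(y)<t-t'$. Thus $\psi<t-t'$ on the path $y_1jy_3$. Symmetrically, $\psi>t-t'$ on the path $y_2j'y_4$. These are disjoint paths in a closed disk that join alternating boundary points, which is impossible. $\square$

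Write $\Phi_r(N)=\sum_{l=0}^r\binom Nl$. We use Theorem 1.2 of Galashin (2018): *a chord separated family on $N\ge3$ cyclically ordered elements that is maximal under inclusion has $\Phi_3(N)$ members, of which $k(N-k)+1$ have size $k$, and it is the family of vertex labels of a fine zonotopal tiling of the three-dimensional cyclic zonotope.* The edge graph of such a tiling is connected, and the labels at the ends of an edge differ in one element. Hence a maximal family is connected under adding and deleting single elements.

**Lemma 2** *A maximal chord separated family $\mathcal C\supseteq\mathcal D$ on $V$ can be found in $O(m^8)$ operations.*

*Proof:* Start from $\mathcal D\cup\{\emptyset\}$. For each member, including those added later, examine the $m+2$ sets that differ from it in one element. Add such a set if it is chord separated from all current members. The family always has $O(m^3)$ members, so there are $O(m^4)$ examinations, each costing $O(m^4)$.

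Suppose the result $\mathcal C$ were properly contained in a maximal family. By connectedness, that family would have a member outside $\mathcal C$ that differs in one element from a member of $\mathcal C$. This set would have been added when it was examined. $\square$

Fix such a family $\mathcal C$. For crossing chords $ab$ and $xy$, write

$$ab\succ xy\quad\text{if some }C\in\mathcal C\text{ contains }a,b\text{ and contains neither }x\text{ nor }y.$$

By chord separation, $ab\succ xy$ and $xy\succ ab$ never both hold. The relation can be tabulated in $O(m^7)$ operations.

We regard a triangulation of a subpolygon $Q\subseteq V$ as its set of edges, sides included. Call it *legal* if $ab\succ xy$ whenever $abx$ and $aby$ are two of its triangles. The following is an analogue of Delaunay's lemma: a condition on adjacent triangles determines the whole triangulation.

**Lemma 3** *Every $Q\subseteq V$ with $|Q|\ge3$ has exactly one legal triangulation, namely*

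$$T(Q)=\{C\cap Q:\ C\in\mathcal C,\ |C\cap Q|=2\}.$$

*Proof:* We first show that the trace of $\mathcal C$ on $Q$ is maximal. It suffices to delete one element $v$ from a ground set of size $N\ge4$. The number of sets then drops by the size of

$$\mathcal C'=\{C:\ v\notin C,\ C\in\mathcal C,\ C\cup\{v\}\in\mathcal C\}.$$

A chord separated family shatters no set of four elements, so $\mathcal C'$ shatters no set of three. By the lemma of Sauer (1972), $|\mathcal C'|\le\Phi_2(N-1)$. The trace is therefore a chord separated family with at least $\Phi_3(N)-\Phi_2(N-1)=\Phi_3(N-1)$ members. By Galashin's theorem it is maximal.

It follows that $T(Q)$ consists of $2|Q|-3$ noncrossing chords, so it is a triangulation. It is legal by the definition of $\succ$.

We prove uniqueness by induction, the case $|Q|=3$ being trivial. Let $T$ be legal and $|Q|\ge4$. Choose two vertices $x,y$ of degree two in $T$. Deleting $x$ leaves a legal triangulation, which must be $T(Q\setminus\{x\})$. An edge of $T(Q)$ that avoids $x$ belongs to $T(Q\setminus\{x\})$, and hence to $T$. The same holds for $y$. So the only edge of $T(Q)$ that can be missing from $T$ is $xy$.

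If it is missing, then $T(Q)$ arises from $T$ by replacing one diagonal $ab$ by $xy$. These must be the two diagonals of the quadrilateral left when $ab$ is removed. Legality of $T$ gives $ab\succ xy$, while $xy\in T(Q)$ gives $xy\succ ab$. This is a contradiction. $\square$

For $a<s<b$ in $V$ define

$$\gamma(a,s,b)=G(\{a,s,b\})-G(\{a,b\}).$$

These numbers involve only images with at most three black sites, but they determine the gain in every image.

**Lemma 4** *For every nonempty $B\subseteq S$,*

$$G(B)=G(\emptyset)+\sum\gamma(a,s,b), \tag{6}$$

*where the sum is over the triangles $a<s<b$ of $T(B\cup\{0,m+1\})$.*

*Proof:* Put $Q=B\cup\{0,m+1\}$. Say that a triangle $a<s<b$ *detects* $D$ if $s\in D$ and $a,b\notin D$. By (5), $\gamma(a,s,b)$ is the sum of $\alpha_D$ over the sets that it detects. A set that misses $B$ is not detected by any triangle of $T(Q)$. We show that a set $D\in\mathcal D$ that meets $B$ is detected exactly once.

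The edge from $0$ to $m+1$ has both ends outside $D$ and an element of $D\cap B$ between them. Any edge $ab$ of $T(Q)$ with these two properties belongs to a triangle $a<s<b$. Either this triangle detects $D$, or one of the shorter edges $as$, $sb$ has the same two properties. Hence some triangle detects $D$.

If $a<s<b$ detects $D$, then all of $D\cap Q$ lies between $a$ and $b$. Indeed, an element $x$ outside would give $sx\succ ab$, whereas $ab\in T(Q)$ gives $ab\succ sx$. Suppose that $a'<s'<b'$ also detects $D$. Then $s$ and $s'$ lie in both open intervals $(a,b)$ and $(a',b')$. Since edges do not cross, the intervals are nested, say $a\le a'<s<b'\le b$. If $a<a'$, then $a'b'$ crosses $as$. If $b'<b$, it crosses $sb$. Thus $a'b'=ab$, and the two triangles coincide. $\square$

Formula (6) is in the spirit of the inclusion–exclusion formulas for Euclidean balls of Naiman and Wynn (1992) and Edelsbrunner (1995). It is also related to the outerplanar supports of Raman and Singh (2023). What matters for us is that the single relation $\succ$ identifies the correct triangulation for all $B$ at once.

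## 4 Optimal Local Conditions

We now optimize over $B$ and its triangulation together. Recursions over triangulated polygons are classical (Klincsek 1980). Tkachenko and Wang (2025) use one over Delaunay triangulations to select subsets of points in convex position.

Let $z(a,b)=0$ if no site of $F^+\cap S$ is numbered strictly between $a$ and $b$, and $z(a,b)=-\infty$ otherwise. For $a<s<b$ put $W(a,s,b)=-\infty$ if $s\in F^-$. Otherwise put

$$\begin{aligned}W(a,s,b)=\gamma(a,s,b)&+\max\Big\{z(a,s),\ \max_{a<x<s,\ as\succ xb}W(a,x,s)\Big\}\\&+\max\Big\{z(s,b),\ \max_{s<y<b,\ sb\succ ay}W(s,y,b)\Big\},\end{aligned}\tag{7}$$

where an empty maximum is $-\infty$. Let

$$W^+=\max\Big\{z(0,m+1),\ \max_{1\le s\le m}W(0,s,m+1)\Big\},$$

and let $W^-$ be the same quantity computed with $-\gamma$ in place of $\gamma$.

**Theorem 1** *Let $\Lambda$ be a finite subset of $\mathbb R^2$ and let $\rho$ be given by a norm. For all $\pi$, $p$, $w$, $c$ as in Section 2, every site $i$ and all frozen sets $F^\pm$,*

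$$g_i^-=G(\emptyset)-W^-,\qquad g_i^+=G(\emptyset)+W^+ .$$

*Consequently:*

1. *Black is strictly better at $i$ in every admissible surrounding if and only if $W^-<G(\emptyset)$.*
2. *White is strictly better at $i$ in every admissible surrounding if and only if $W^+<-G(\emptyset)$.*

*The same equivalences hold with weak inequalities and weak preferences. Given the distances and the values of the $f_j$, both conditions can be checked in $O(m^4)$ operations. The preprocessing takes $O(m^8)$ operations and does not depend on $\pi$ or $F^\pm$.*

*Proof:* Give a triangulation the sum of $\gamma$ over its triangles as its weight. We claim that $W(a,s,b)$ is the largest weight of a legal triangulation that contains the triangle $asb$ and whose vertex set $Q\subseteq[a,b]$ respects the frozen sites strictly between $a$ and $b$.

We use induction on $b-a$. Such a triangulation exists only if $s\notin F^-$. It consists of $asb$, a part on $[a,s]$ and a part on $[s,b]$. The first part may be the bare edge $as$, which is allowed exactly when $z(a,s)=0$. Otherwise it is a legal triangulation containing a triangle $a<x<s$. The only legality condition that links it to the rest is then the one at the diagonal $as$, namely $as\succ xb$. The second part is described in the same way, and the two can be chosen independently. This is (7), and the claim follows.

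Hence $W^+$ is the largest weight of a legal triangulation of $(B\cap S)\cup\{0,m+1\}$ over admissible $B$, where $B\cap S=\emptyset$ has weight zero. By Lemmas 3 and 4 this weight is always $G(B)-G(\emptyset)$. This gives $g_i^+$, and changing signs gives $g_i^-$.

There are $O(m^3)$ triples. For each of them, both $\gamma$, by (1), and the maxima in (7) take $O(m)$ operations. The preprocessing consists of Lemma 2 and the table of $\succ$. $\square$

On subsets of a lattice one preprocessing serves all sites and all images. One uses the full lattice neighborhood and treats missing sites as frozen to white, with $f_j=0$. Freezing more sites can only shrink the interval $[g_i^-,g_i^+]$, so the test can be repeated until no further site is decided.

For the shortest path metric there are also conditions that need no recursion, in any dimension $\nu$. Let $M_l$ be the number of points of $Z^\nu$ with $\ell_1$ norm at most $l$. For a positive integer $c$ put

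$$\theta=\frac{\sum_{l=0}^{c-1}(l+\frac12)M_l}{\sum_{l=0}^{c-1}M_l}.$$

In the plane $M_l=2l^2+2l+1$ and $(2l+1)M_l=(l+1)^4-l^4$, so

$$\theta=\frac{3c^3}{4c^2+2}<\frac{3c}4 .$$

In general $\theta/c\to(\nu+1)/(\nu+2)$ as $c\to\infty$. Call $i$ *interior* if $\Lambda$ contains every lattice point at distance less than $c$ from $i$.

**Theorem 2** *Let $\Lambda$ be a finite subset of $Z^\nu$ with the shortest path metric, and take the standard loss with integer $c$.*

1. *If $\mu_i<1/2$, then $g_i^->0$, and $i$ is black in every OBE.*
2. *If $i$ is interior and $\mu_j>\theta$ for all $j\in\partial(i)$, then $g_i^+<0$, and $i$ is white in every OBE.*

*For every $\nu$ and $c$, the statements about the OBE become false if $1/2$ is increased or $\theta$ is decreased.*

*Proof:* Truncated distance functions are 1-Lipschitz, so $\mu_j\le\mu_i+\rho_j$. By (2), $G(B)\ge\sum_jh_j(h_j-2\mu_i)$. The $h_j$ are nonnegative integers and $h_i\ge1$, which proves part 1.

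For part 2 place $i$ at the origin. Order $\{-c,\dots,c\}$ outwards from $0$, as two chains with a common least element. Let $P$ be the product of $\nu$ copies of this poset and the chain $\{0,\dots,c\}$. The element $(j,k)$ of $P$ has rank $\rho_j+k$, and for $l<c$ there are $M_l$ elements of rank $l$. Consider

$$I=\{(j,k)\in P:\ \rho_j+k<\min\{d(j,B),c\}\}.$$

It contains $(0,0)$. It is a down-set, because a step down in $P$ lowers the left side by one and the right side by at most one. Since $h^2=\sum_{k=0}^{h-1}(2k+1)$, formula (2) reads

$$G(B)=2\sum_{(j,k)\in I}\big(\rho_j+k+\tfrac12-\mu_j\big). \tag{8}$$

A graded poset has the *normalized matching property* if, for every subset of a level, the elements just below it fill at least as large a proportion of their level as the subset does of its own. Harper (1974) and Hsieh and Kleitman (1973) proved that a product of finite graded posets with this property and with log-concave level sizes again has both properties. Our factors have the property, and their level sizes are $1,2,\dots,2$ or $1,\dots,1$. Therefore the proportion $\delta_l$ of level $l$ that lies in $I$ is nonincreasing in $l$. By (8),

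$$G(B)<2\sum_{l=0}^{c-1}\delta_lM_l\big(l+\tfrac12-\theta\big)\le0 .$$

The last inequality holds because the numbers $M_l(l+\frac12-\theta)$ sum to zero and the negative ones come first. This proves part 2.

For sharpness take $\Lambda=\{-3c,\dots,3c\}^\nu$. First let all sites other than $i$ be surely black, and let $i$ be white with probability $q>1/2$. By part 1 the other sites are black in the OBE. The gain at $i$ is then $1-2q<0$, so $i$ is white, although $\mu_i=q$.

Next take $0<\mu<\theta$, and let $X=\emptyset$ with probability $\mu/c$ and $X=\Lambda$ otherwise. All moments equal $\mu$, and (8) gives $G(\emptyset)>0$ at the origin. Every OBE therefore has a black site at distance less than $2c$ from the origin. That site is interior. $\square$

The Lipschitz bound shows that, in this setting, the list (3) is equivalent to the single inequality $\mu_i\le1/2$. The new decisions come from part 2. Near $i$, condition (4) can ask for less than part 2 does, but one test covers both. Maximize the right side of (8) over all nonempty down-sets of elements of rank less than $c$. This is a maximal closure problem, which is solved by one minimum cut (Picard 1976). The maximum bounds $g_i^+$ from above. It is nonpositive under (4) and negative under the hypothesis of part 2.

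In three dimensions one cannot in general go from such bounds to an efficient exact test.

**Theorem 3** *Take the standard loss on a finite set $\Lambda\subset Z^3$, with either the shortest path or the Euclidean metric, and with no frozen sites. Given $\Lambda$, $i$, an integer $c$ and a rational posterior supported on at most two images, it is coNP-hard to decide whether $g_i^+<0$. This holds even if $c$ and the coordinates are written in unary.*

*Proof:* Vertex cover is NP-complete for planar graphs of maximum degree three (Garey and Johnson 1977). Such a graph can be drawn in polynomial time in a square grid of polynomial size, with internally disjoint lattice paths as edges (Valiant 1981). Enlarge the drawing by the factor 20. In the middle of one straight piece of each path, shift four consecutive steps sideways by one unit. Each path now has length $2$ modulo $4$, and two points of the drawing are lattice neighbors only if they are consecutive on a path.

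Take the points of the drawing with even coordinate sum as the vertices of a graph $(U,A)$, and those with odd sum as its edges. An edge is then at unit distance from its two ends and from no other vertex. Each original edge has been subdivided an even number of times, and each double subdivision raises the vertex cover number by one. So it is NP-hard to decide whether the vertex cover number $\tau$ of $(U,A)$ is at most a given integer $k$, where $0\le k<|A|$.

Let the drawing lie in $[0,N]^2$, and put

$$n_0=|U|+|A|,\qquad \lambda=1000(N+1)+1,\qquad H=(\lambda^2-1)/2,\qquad c=H+2 .$$

Let $\sigma=1$ for the shortest path metric and $\sigma=\lambda$ for the Euclidean metric. The set $\Lambda$ consists of:

- for each $v\in U$, a *top* site $(\sigma v,H)$, a *probe* $(\sigma v,-1)$ and a *bottom* site $(\sigma v,-H-2)$;
- for each $e\in A$, a *probe* $(\sigma e,0)$;
- the *ballast* sites $(\lfloor0.7c\rfloor,l,0)$, for $1\le l\le10(n_0+1)$;
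- the sites $i=(-\lceil0.1c\rceil,0,0)$ and $u=(\lfloor1.1c\rfloor,0,0)$.

The probe of a vertex is at distance $c-1$ from its own top and bottom sites. The probe of an edge is at distance $c-1$ from the top sites of its ends; in the Euclidean case this is the identity $H^2+\lambda^2=(H+1)^2$. Every other distance from a probe to a top or bottom site is at least $c$, since $H^2+5\lambda^2\ge c^2$ and $(H+1)^2+2\lambda^2\ge c^2$ in the Euclidean case, and directly in the other. The top and bottom sites are also at distance at least $c$ from $i$ and from the ballast.

Up to errors below $0.01c$, the distances among $i$, the probes, the ballast and $u$ are those among the points $-0.1c$, $0$, $0.7c$ and $1.1c$ of a line. Thus $\partial(i)$ consists of $i$, the probes and the ballast.

Let $X$ consist of all bottom sites and, with probability $q$, also of $u$. Then $\mu_j=c-1$ at the vertex probes, and $\mu_j=c$ at the edge probes and at $i$. For every $B$, the term of $i$ in (2) is negative and the terms of the probes are nonpositive. If $B$ contains a probe, a ballast site or $u$, then $h_j=0$ on the ballast, and so $G(B)<0$.

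Otherwise $B$ contains only top and bottom sites, and only the probes contribute to $G(B)-G(\emptyset)$. An edge contributes $+1$ if the top site of one of its ends is in $B$. A vertex contributes $-1$ if its top or bottom site is in $B$. Bottom sites therefore never help. The largest value of $G(B)-G(\emptyset)$ is the maximum, over $Y\subseteq U$, of the number of edges covered by $Y$ minus $|Y|$. Adding an end of an uncovered edge does not decrease this quantity, so the maximum is $|A|-\tau$.

It remains to choose $q$. The number $G(\emptyset)$ is affine in $q$. At $q=0$ no term is positive and the term of $i$ is $-c^2$. At $q=1$ each ballast term is at least $0.19c\,(c+0.79c-0.82c)>0.15c^2$, and each of the other $n_0+1$ terms is at least $-c^2$. So $G(\emptyset)$ runs from at most $-c^2$ to a positive value. As $|A|<c^2$, we can choose a rational $q$ with

$$k-|A|<G(\emptyset)<k-|A|+1 .$$

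The coefficients are polynomially bounded, so $q$ can be found in polynomial time from approximations of the distances. Now $G(\emptyset)+|A|-\tau$ lies strictly between $k-\tau$ and $k-\tau+1$. Hence $g_i^+>0$ if $\tau\le k$, and $g_i^+<0$ if $\tau>k$. $\square$

## 5 Two Examples

Both examples use the standard loss and the shortest path metric on a large square, with no frozen sites. We consider sites at distance more than $2c$ from the boundary.

First consider a noisy background in which, under the posterior, sites are independently black with probability $q$. The relevant moments all equal

$$\mu=\sum_{l=0}^{c-1}(1-q)^{M_l}\ \ge\ c-\frac{qc(2c^2+1)}3 .$$

If $q\le3/(8c^2+4)$, then $\mu\ge3c/4$, and Theorem 2 decides all these sites. Condition (4) requires $\mu\ge c-1/2$. Looking only at the terms with $l\ge c/2$, we see that it implies $\lfloor c/2\rfloor(1-e^{-qc^2/2})\le1/2$, and so $q=O(c^{-3})$. The tolerated noise level thus improves by a factor of order $c$. For large $c$ and $q=3/(8c^2+4)$, the new conditions decide every one of these sites, while (3) and (4) decide none.

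Next take $c=2$, and put $e_k=3/2-\mu_k$ for the four neighbors $k$ of $i$. Let $J$ be the set of neighbors with $h_k=1$. If $h_i=2$, any $J$ can occur, and $G=4-4\mu_i+2\sum_{k\in J}e_k$. If $h_i=1$, exactly the sets with $|J|\le3$ can occur, and $G=1-2\mu_i+2\sum_{k\in J}e_k$. Therefore $g_i^+\le0$ if and only if

$$\mu_i\ge1+\tfrac12\sum_{k\in J}e_k\ \text{ for all }J,\qquad\text{and}\qquad\mu_i\ge\tfrac12+\sum_{k\in J}e_k\ \text{ for }|J|\le3 .$$

The first family is the list in part 2 of Theorem 2 of Frigessi and Rue (1995). The second does not follow from it. Let $i$ be the origin, and let $X$ consist of $(0,\pm2)$, $(-2,0)$ and, with probability $1/10$, also $i$. Then $\mu_i=1.8$, and the neighbors have moments $1,1,1,1.9$. The first family holds, but $G(\{(1,0)\})=0.4>0$. That list must therefore be supplemented by the second family before it guarantees the single-site comparison from which it is derived.

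We have not run experiments on real images. The operation counts of Theorem 1 are polynomial but large, so it is natural to apply (3), (4) and Theorem 2 first and to keep the recursion (7) for the sites that remain.
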